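# Optimization with set relations: Rational primal and dual solutions

Claude

*Autonomous unpublished manuscript*

The dual value of a convex set-valued problem is in general not attained by a single linear multiplier. We determine how closely it is attained by a single rational one. Consider a convex problem of Fenchel type which satisfies the usual constraint qualification and has a bounded optimal value $P\subseteq\mathbb R^p$ of positive diameter. It has a feasible point and a Lagrange multiplier which are rational functions of the weight vector, of degree at most $p/\sqrt\varepsilon+4$, and which are optimal up to $\varepsilon\operatorname{diam}P$ for all unit weights at once. For centrally symmetric $P$ and degree $2k$, the worst-case primal and dual errors are exactly $(1-\theta)/2$ and $(1/\theta-1)/2$ times the diameter, where $\theta$ is the largest zero of a Gegenbauer polynomial of degree $k+1$. Without symmetry, the same dual bound holds in degree $2k+2$. Unbounded values are treated on compact convex sets of weights that keep a margin from the relative boundary of the polar of the recession cone.

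**Keywords:** set-valued optimization; conjugate duality; dual attainment; Lagrange multipliers; rational functions; reproducing kernels

**Mathematics Subject Classification 2020:** 90C46; 90C29; 52A41; 41A20

## 1 Introduction

Optimization with set relations treats a convex set-valued map as a function into the lattice of closed convex subsets of $\mathbb R^p$. Löhne [16] proved Fenchel's duality theorem in this lattice: under the usual constraint qualification, the primal value, a closed union, equals the dual value, an intersection. The scalar theorem has a second half, which says that one multiplier attains the dual value. This half fails for the multipliers of [16], and even for arbitrary linear operators (Example 2.2).

Later work recovers attainment by enlarging the notion of a solution. In Hamel [9] and Hamel and Löhne [10], each weight vector has its own scalar multiplier, and a dual solution is a set of such pairs. Primal solutions are sets as well, see Heyde and Löhne [11]. Convex processes have also served as multipliers [7]. These existence theorems do not bound the complexity of the solution.

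The embedding of [16, Section 3] suggests a quantitative question. It sends convex sets to a linear space of functions of the weight $w$. A multiplier with values in that space is a function $w\mapsto\Lambda(w)$, and its duality gap is measured for every $w$ separately. How simple can $\Lambda$ be if the gap is to be uniformly small?

We answer this question for rational functions, together with its primal counterpart. Let $\theta_k$ be the largest zero of the Gegenbauer polynomial of degree $k+1$ that belongs to the unit sphere of $\mathbb R^p$. Consider problems that satisfy the constraint qualification and have a bounded value $P$, and measure gaps for unit weights relative to $\operatorname{diam}P$. If $P$ is centrally symmetric, the worst-case gaps of rational functions of degree $2k$ are exactly

$$\frac{1-\theta_k}{2}\quad\text{(primal)},\qquad\qquad \frac{1-\theta_k}{2\theta_k}\quad\text{(dual)}.$$

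For arbitrary bounded $P$, the second number bounds both worst-case gaps in degree $2k+2$. In particular, degree $p/\sqrt\varepsilon+4$ suffices for a relative gap $\varepsilon$. Nothing depends on the numbers of variables and constraints, on smoothness, or on the size of the multipliers. Denominators cannot be avoided: polynomial multipliers of degree $N$ can have a gap of order $1/N$ instead of $1/N^2$.

Polynomial parametrizations of Pareto sets were proposed by Gorissen and den Hertog [8], see also [17]. Nonnegative polynomial barycentric coordinates on convex bodies occur, in dual form, in the extendibility hierarchies of [1] and [22]. Popov [18] obtained the order $1/N^2$ for rational approximation of convex Lipschitz functions on an interval; see Khatamov [13] for several variables. In our setting such results approximate the optimal value, but do not provide feasible points or multipliers. Dudley's theorem [5] describes $P$ up to $\varepsilon$ by $O(\varepsilon^{-(p-1)/2})$ halfspaces, and hence by a list of that many scalar multipliers.

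Extreme Gegenbauer zeros are known to govern rotation invariant kernels, see de Klerk and Laurent [14] and Fang and Fawzi [6]. Our lower bounds use the standard quadrature argument behind this fact. The main point here is the upper bound, which must hold for problems without any invariance. We multiply reproducing kernels, as in the classical kernel of de la Vallée Poussin, but take them with respect to a measure supplied by a separation argument. The symmetry of the kernels then removes $P$ from the estimate, and only dimensions of polynomial spaces remain. Related dimension counts were used for arbitrary convex bodies and norms by Barvinok [2] and by Latała and Nayar [15].

Section 2 introduces primal and dual rules and two linear problems that turn out to be extremal. Section 3 constructs the kernels. Section 4 contains the attainment theorems and the matching lower bounds. Special cases follow in Section 5.

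We use Rockafellar [19] for convex analysis and Szegő [21] for orthogonal polynomials. The Euclidean norm is $|\cdot|$ and the Euclidean unit sphere is $\mathbb S$. The recession cone of $P$ is $0^+P$, and $K^\circ$ is the polar of a cone $K$. Degree always means total degree, and $\mathbb N$ contains $0$.

## 2 Primal and dual rules

Let $X=\mathbb R^n$, $U=\mathbb R^m$ and $Y=\mathbb R^p$ with $p\ge2$. A *problem* consists of maps $f:X\rightrightarrows Y$ and $g:U\rightrightarrows Y$ with convex graphs and closed values, and a linear map $A:X\to U$, such that

$$0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f).\tag{1}$$

The set $\mathcal F:=\{(x,y)\mid y\in f(x)+g(Ax)\}$ is nonempty and convex. The *value* of the problem and its support function are

$$P:=\operatorname{cl}\bigcup_{x\in X}\big(f(x)+g(Ax)\big),\qquad h(w):=\sup_{y\in P}\langle w,y\rangle .$$

The dual objective is

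$$\Phi(w,u^*):=\sup\big\{\langle w,y+y'\rangle+\langle u^*,Ax-u\rangle\ \big|\ x\in X,\ u\in U,\ y\in f(x),\ y'\in g(u)\big\}.$$

As a supremum of linear functions, $\Phi$ is jointly sublinear. Scalar duality takes the following form.

**Proposition 2.1** *We have $\Phi(w,u^*)\ge h(w)$ for all $w$ and $u^*$. If $h(w)<\infty$, there is some $u^*_w$ with $\Phi(w,u_w^*)=h(w)$.*

**Proof.** Let $\psi(z)$ be the supremum of $\langle w,y+y'\rangle$ subject to $y\in f(x)$, $y'\in g(u)$ and $u-Ax=z$. Then $\psi$ is concave, $\psi(0)=h(w)$, and $\Phi(w,u^*)=\sup_z(\psi(z)-\langle u^*,z\rangle)$. This gives the inequality. If $\psi(0)$ is finite, then by (1) and [19, Theorems 7.2 and 23.4] the function $\psi$ is proper and has a supergradient $u_w^*$ at $0$. $\square$

Let $S\subseteq\operatorname{dom}h$ be a set of weights. A *primal rule* on $S$ is a map $(x,y):S\to\mathcal F$, and a *dual rule* is a map $\Lambda:S\to U^*$. Their *gaps* are, respectively,

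$$\sup_{w\in S}\big(h(w)-\langle w,y(w)\rangle\big)\qquad\text{and}\qquad\sup_{w\in S}\big(\Phi(w,\Lambda(w))-h(w)\big).$$

A rule is *rational of degree $N$* if it is the quotient of a vector-valued polynomial and a scalar polynomial that is positive on $S$, both of degree at most $N$.

The dual objective $d_c(u^*)$ of [16] has the support function $w\mapsto\Phi(w,-\langle w,c\rangle u^*)$. Its dual variables are therefore linear rules of rank at most one. A rational dual rule on $\mathbb S$, extended by positive homogeneity, defines a linear map $u\mapsto\langle\Lambda(\cdot),u\rangle$ from $U$ into the embedding space $\Gamma_{\{0\}}$ of [16]. Smooth functions on $\mathbb S$ are differences of support functions [20, Section 1.7]. Hence the values of this map are differences of embedded compact convex sets.

**Example 2.2** Let $\{\eta_1,\dots,\eta_m\}\subseteq\mathbb S$ be symmetric about the origin and span $\mathbb R^p$. Put $r:=\min_{w\in\mathbb S}\max_i\langle w,\eta_i\rangle$. A suitable choice of the points makes $r$ arbitrarily close to $1$.

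(a) Let $X=U=\mathbb R^m$, let $A$ be the identity and $f(x)=\{\sum_ix_i\eta_i\}$. Let $g(u)=\{0\}$ if $u\ge0$ and $\sum_iu_i=1$, and $g(u)=\emptyset$ otherwise. Then $P=\operatorname{conv}\{\eta_1,\dots,\eta_m\}$, $\operatorname{diam}P=2$ and $h\ge r$ on $\mathbb S$.

(b) Let $X=Y$, $f(x)=\{x\}$ and $(Ax)_i=\langle\eta_i,x\rangle$. Let $g(u)=\{0\}$ if all $u_i\le1$, and $g(u)=\emptyset$ otherwise. Then $1\le h\le1/r$ on $\mathbb S$, and

$$\Phi(w,-\rho)=\begin{cases}\sum_i\rho_i&\text{if }\rho\ge0\text{ and }\sum_i\rho_i\eta_i=w,\\+\infty&\text{otherwise.}\end{cases}\tag{2}$$

Both problems satisfy (1) and have centrally symmetric values. In (b), every linear dual rule has an infinite gap on $\mathbb S$, because a linear function that is nonnegative on $\mathbb S$ vanishes.

## 3 Reproducing systems of nonnegative polynomials

Fix integers $q\ge2$ and $k\ge1$. The Gegenbauer polynomials $G_j$ are given by $G_0=1$, $G_1(t)=t$ and

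$$(2j+q-2)\,t\,G_j(t)=(j+q-2)\,G_{j+1}(t)+j\,G_{j-1}(t)\qquad(j\ge1).\tag{3}$$

They are orthogonal for the weight $(1-t^2)^{(q-3)/2}$ on $[-1,1]$. Let $\theta=\theta_k(q)\in(0,1)$ be the largest zero of $G_{k+1}$, and put

$$\varepsilon_k(q):=\frac12\Big(\frac1{\theta_k(q)}-1\Big).$$

The size of this number follows by Laguerre's classical method. The upper bound below can also be found in [4].

**Lemma 3.1** *We have*

$$\frac{q^2}{16k(k+q)}\le\varepsilon_k(q)\big(1+\varepsilon_k(q)\big)<\frac{q^2}{4k(k+q)}.$$

**Proof.** The polynomial $G=G_{k+1}$ satisfies $(1-t^2)G''-(q-1)tG'+(k+1)(k+q-1)G=0$. At $t=\theta$, this equation and its derivative give

$$(1-\theta^2)\frac{G''}{G'}=(q-1)\theta,\qquad(1-\theta^2)^2\frac{G'''}{G'}=(q^2-1)\theta^2-k(k+q)(1-\theta^2).$$

Let $t_i<\theta$ be the other zeros and $z_i=1/(\theta-t_i)$. Then $G''/G'=2\sum_iz_i$ and $G'''/G'=3\sum_{i\ne l}z_iz_l$ at $\theta$. Hence $0\le G'''/G'\le\frac34(G''/G')^2$, which means

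$$\tfrac14(q-1)(q+7)\le k(k+q)(\theta^{-2}-1)\le q^2-1.$$

Finally, $\theta^{-2}-1=4\varepsilon_k(q)(1+\varepsilon_k(q))$ and $(q-1)(q+7)\ge q^2$. $\square$

Put $\alpha_j:=G_j(\theta)$ for $0\le j\le k$, and $\alpha_{k+1}=\alpha_{k+2}:=0$. The numbers $\alpha_0,\dots,\alpha_k$ are positive, since the zeros interlace. Let $\beta_j:=\alpha_j-\alpha_{j+2}$ for $0\le j\le k$.

**Lemma 3.2** *All $\beta_j$ are positive. If real numbers $H_0,\dots,H_k$ satisfy*

$$jH_j\le(j+q-1)H_{j-1}\qquad(1\le j\le k),\tag{4}$$

*then*

$$\theta\sum_{j=0}^k\beta_j(\alpha_j+\alpha_{j+2})H_j\le2\sum_{j=0}^k\beta_j\alpha_{j+1}H_j.\tag{5}$$

**Proof.** Let $\delta_j:=\theta\alpha_j-\alpha_{j+1}$. Then $\delta_0=0$, and (3) reads

$$(j+q-2)\,\delta_j=j(\alpha_{j-1}-\theta\alpha_j)\qquad(1\le j\le k).\tag{6}$$

We show by induction that

$$\delta_j\ge\frac j{q-1}(1-\theta^2)\alpha_j\qquad(0\le j\le k).\tag{7}$$

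If this holds for $j-1$, then $\alpha_j\le\theta\alpha_{j-1}$, and therefore

$$\alpha_{j-1}-\theta\alpha_j=(1-\theta^2)\alpha_{j-1}+\theta\delta_{j-1}\ge(1-\theta^2)\Big(1+\frac{j-1}{q-1}\Big)\alpha_j.$$

With (6) we obtain (7). In particular $\alpha_{j+1}\le\theta\alpha_j$, so that $\beta_j>0$.

Put $Q_j:=2\alpha_j\alpha_{j+1}-\theta(\alpha_j^2+\alpha_{j+1}^2)$ for $0\le j\le k+1$. The right side of (5) minus the left side equals $\sum_{j=0}^k(Q_j-Q_{j+1})H_j$. Put $e_j:=(q-1)\alpha_j\delta_j/j$ for $1\le j\le k$, and $e_0=e_{k+1}:=0$. By (6), for $0\le j\le k$,

$$(j+q-1)e_{j+1}-je_j=(q-1)\big(\alpha_{j+1}(\alpha_j-\theta\alpha_{j+1})-\alpha_j\delta_j\big)=(q-1)Q_j.$$

Comparing coefficients, and using $Q_{k+1}=0$, we get

$$\sum_{j=0}^k(Q_j-Q_{j+1})H_j=\sum_{j=1}^k(e_j-Q_j)\Big(H_{j-1}-\frac j{j+q-1}H_j\Big).$$

The expression for $Q_j$ increases in $\alpha_{j+1}$ on $[0,\theta\alpha_j]$. Together with (7) this gives $Q_j\le\theta(1-\theta^2)\alpha_j^2\le e_j$ for $1\le j\le k$. So every term on the right is nonnegative. $\square$

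Let $S\subseteq\mathbb R^d$ be nonempty and compact. We use spaces $V_0,\dots,V_k$ and $L$ of polynomial functions on $S$ in one of three settings, where $d\geq2$ in (II) and (III).

| | $S$ | $V_j$ | $L$ | $q$ | $N$ |
|---|---|---|---|---|---|
| (I) | arbitrary | degree $\le j$ | affine functions | $d+1$ | $2k$ |
| (II) | $\mathbb S$ | degree $\le j+1$ | affine functions | $d$ | $2k+2$ |
| (III) | $\mathbb S$ | homogeneous of degree $j$ | linear functions | $d$ | $2k$ |

In each setting $1\in V_0$, and for $i\le j$ we have

$$V_i\subseteq V_j\ \text{ if $j-i$ is even},\qquad L\cdot V_i\subseteq V_j\ \text{ if $j-i$ is odd}.\tag{8}$$

In (III) this uses $|w|^2=1$. The next lemma rests on Macaulay's device of standard monomials.

**Lemma 3.3** *In each setting and for every finite set $T\subseteq S$, the numbers $H_j:=\dim V_j|_T$ satisfy (4).*

**Proof.** Let $\mathcal D\subseteq\mathbb N^l$ be a down-set, that is, a set closed under decreasing coordinates. Let $n_j$ be the number of its elements with coordinate sum $j$. If $\mathbf b$ is one of them and $b_i>0$, lowering $b_i$ by one gives an element $\mathbf a\in\mathcal D$ with $a_i+1=b_i$. Hence

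$$jn_j=\sum_{\mathbf b}\sum_ib_i\le\sum_{\mathbf a}\sum_i(a_i+1)=(j+l-1)\,n_{j-1},\tag{9}$$

where $\mathbf a$ runs through the elements of sum $j-1$. Applying this to $\mathcal D\times\mathbb N$, we see that the cumulative numbers $n_0+\dots+n_j$ satisfy (9) with $l+1$ in place of $l$.

Order the monomials by degree, and then lexicographically with $w_1>\dots>w_d$. Call a monomial *standard* if, on $T$, it is not a linear combination of smaller monomials. In (III), admit only smaller monomials of the same degree. Multiples of nonstandard monomials are nonstandard, so the exponents of the standard ones form a down-set $\mathcal D\subseteq\mathbb N^d$. The standard monomials of the relevant degrees form a basis of $V_j|_T$. This proves (4) in (I) and (III).

In (II), the monomial $w_1^2=1-w_2^2-\dots-w_d^2$ is nonstandard. Thus $\mathcal D=(\{0\}\times\mathcal D')\cup(\{1\}\times\mathcal D'')$ with down-sets $\mathcal D',\mathcal D''\subseteq\mathbb N^{d-1}$. Their cumulative numbers $H_j'$ and $H_j''$ satisfy the inequality in (4) with $q=d$ for all $j\geq1$. Since $H_j=H'_{j+1}+H_j''$ and $(j+d)/(j+1)\le(j+d-1)/j$, the claim follows. $\square$

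A *reproducing system* consists of finitely many points $v_i\in S$ and of polynomials $\rho_i^+,\rho_i^-,D$ of degree at most $N$, such that on $S$

$$\rho_i^\pm\ge0,\qquad D>0,\qquad\sum_i\big(\rho_i^+(w)-\rho_i^-(w)\big)\ell(v_i)=D(w)\,\ell(w)\quad(\ell\in L).\tag{10}$$

A *balanced triple* consists of finitely supported functions $\pi^+,\pi^-:S\times S\to\mathbb R_+$ and $\tau:S\to\mathbb R_+$ such that $\pi^\pm(w,v)=\pi^\pm(v,w)$ and

$$\sum_v(\pi^+-\pi^-)(w,v)\,\ell(v)=\tau(w)\,\ell(w)\qquad(w\in S,\ \ell\in L),\tag{11}$$

$$\sum_w\tau(w)=1,\qquad\sum_{w,v}(\pi^++\pi^-)(w,v)\le\frac1\theta.\tag{12}$$

No polynomials occur in a balanced triple. The following proposition turns an averaged inequality for these symmetric objects into a pointwise inequality for a reproducing system.

**Proposition 3.4** *Fix one of the settings (I)–(III). Let $a\in C(S)$, and let $a^\pm:S\times S\to\mathbb R$ be such that all functions $a^\pm(\cdot,v)$ lie in one finite-dimensional subspace of $C(S)$. Suppose that every balanced triple satisfies*

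$$\sum_{w,v}\big(\pi^+a^++\pi^-a^-\big)(w,v)<\sum_w\tau(w)\,a(w).\tag{13}$$

*Then there is a reproducing system such that*

$$\sum_i\big(\rho_i^+(w)\,a^+(w,v_i)+\rho_i^-(w)\,a^-(w,v_i)\big)<D(w)\,a(w)\qquad(w\in S).\tag{14}$$

**Proof.** For a reproducing system, let $\Psi$ be the left side of (14) minus the right side. Systems can be concatenated and multiplied by positive numbers. Hence the functions $\Psi$ form a convex cone in a finite-dimensional subspace of $C(S)$. The construction below shows that this cone is nonempty.

Assume that no $\Psi$ is negative everywhere on $S$. Separating the cone from the open cone of negative functions, we obtain a probability measure $\nu$ on $S$ with

$$\int\Psi\,d\nu\ge0\quad\text{for every reproducing system.}\tag{15}$$

By Carathéodory's theorem we may assume that $\nu$ has a finite support $T$.

Choose a finitely supported positive measure $\mu$ on $S$ such that no nonzero element of any $V_j$ vanishes on its support. Each $V_j$ has a basis $(\phi_{jl})_l$ that is orthonormal for $\mu$ and orthogonal for $\nu$. Put $\sigma_{jl}:=\int\phi_{jl}^2\,d\nu$. For $t>0$, the reproducing kernel of $V_j$ with respect to $\mu_t:=\nu+t\mu$ is

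$$Z_j(w,v)=\sum_l\frac{\phi_{jl}(w)\,\phi_{jl}(v)}{\sigma_{jl}+t}.$$

With $j$ ranging over $0,\dots,k$, define

$$E:=\sum_{j\text{ even}}\beta_jZ_j,\qquad O:=\sum_{j\text{ odd}}\beta_jZ_j,\qquad D(w):=\sum_j\beta_j\alpha_{j+1}Z_j(w,w).$$

We have $D>0$ because $1\in V_0$ and $\beta_0\alpha_1>0$.

Let $i\le j$. By (8), the integral $\int Z_i(w,v)Z_j(w,v)\,d\mu_t(v)$ equals $Z_i(w,w)$ if $j-i$ is even. If $j-i$ is odd and $\ell\in L$, then $\int\ell(v)Z_i(w,v)Z_j(w,v)\,d\mu_t(v)=\ell(w)Z_i(w,w)$. Since $\beta_j+\beta_{j+2}+\dots=\alpha_j$, it follows that

$$\int\ell(v)\,(EO)(w,v)\,d\mu_t(v)=D(w)\,\ell(w),\tag{16}$$

$$\int(E^2+O^2)(w,v)\,d\mu_t(v)=\sum_j\beta_j(\alpha_j+\alpha_{j+2})Z_j(w,w).\tag{17}$$

Let $v_i$ be the atoms of $\mu_t$, and put $\rho_i^\pm(w):=\frac14(E\pm O)^2(w,v_i)\,\mu_t(\{v_i\})$. By (16), this is a reproducing system. Call its function $\Psi_t$.

Now let $t\to0$. If $\sigma_{jl}=0$, then $\phi_{jl}$ vanishes on $T$. Hence $Z_j(w,v)$ has a finite limit for all $w\in T$ and $v\in S$, and

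$$\int Z_j(w,w)\,d\nu(w)=\sum_l\frac{\sigma_{jl}}{\sigma_{jl}+t}\longrightarrow\dim V_j|_T=:H_j.$$

Denote the limits of $E,O,D$ by $E_0,O_0,D_0$. For $w,v\in T$ put

$$\pi^\pm(w,v):=\tfrac14(E_0\pm O_0)^2(w,v)\,\nu(\{w\})\,\nu(\{v\}),\qquad\tau(w):=D_0(w)\,\nu(\{w\}),$$

and extend these functions by zero. The $\pi^\pm$ are symmetric, and (16) yields (11). Moreover, by (17) and the definition of $D$,

$$\sum_{w,v}(\pi^++\pi^-)=\frac12\sum_j\beta_j(\alpha_j+\alpha_{j+2})H_j,\qquad\sum_w\tau=\sum_j\beta_j\alpha_{j+1}H_j>0.$$

By Lemmas 3.2 and 3.3, the triple becomes balanced after division by $\sum\tau$. So (13) applies, and

$$\lim_{t\to0}\int\Psi_t\,d\nu=\sum_{w,v}(\pi^+a^++\pi^-a^-)-\sum_w\tau a<0.$$

This contradicts (15). $\square$

## 4 Rational attainment

We can now prove the main result.

**Theorem 4.1 (Attainment theorem)** *Consider a problem with bounded value $P$, and a nonempty compact set $S\subseteq\mathbb R^p$ of weights. Let $\Delta>0$ satisfy $h(w)+h(-w)\le\Delta$ on $S$; for $S=\mathbb S$ this means $\Delta\ge\operatorname{diam}P$. Let $k\ge1$.*

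(i) *If $\varepsilon>\varepsilon_k(p+1)$, there are rational primal and dual rules on $S$ of degree $2k$ with gaps at most $\varepsilon\Delta$.*

(ii) *If $S=\mathbb S$ and $\varepsilon>\varepsilon_k(p)$, there are rational primal and dual rules of degree $2k+2$ with gaps at most $\varepsilon\Delta$.*

(iii) *If $S=\mathbb S$, $\varepsilon>\varepsilon_k(p)$ and $P$ is centrally symmetric, there are rational primal and dual rules of degree $2k$ with gaps at most $\theta_k(p)\,\varepsilon\Delta$ and $\varepsilon\Delta$, respectively.*

**Proof.** We use the settings (I), (II), (III), respectively, with $d=p$, and write $\varepsilon_k=\varepsilon_k(q)$. For each $v\in S$ choose $y_v\in P$ with $\langle v,y_v\rangle=h(v)$.

We first record some properties of a balanced triple. In (I) and (II), take $\ell=1$ in (11). With symmetry and (12), this gives

$$\sum_{w,v}(\pi^+-\pi^-)(w,v)\,h(v)=\sum_{w,v}(\pi^+-\pi^-)(w,v)\,h(w)=\sum\tau h,\qquad\sum\pi^-\le\varepsilon_k.\tag{18}$$

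In (III), let $y_0$ be the center of $P$ and write $h=\langle\cdot,y_0\rangle+h_0$. Then $h_0$ is even and $0\le h_0\le\Delta/2$ on $\mathbb S$. Put $s(w):=\sum_v(\pi^++\pi^-)(w,v)$ and $M:=\sum s\le1/\theta$. Taking $\ell=\langle w,\cdot\rangle$ in (11) gives $s\ge\tau$. Therefore

$$\sum(s-\tau)h_0\le\frac\Delta2(M-1)\le\frac\Delta2(1-\theta)M=\theta M\varepsilon_k\Delta\le\varepsilon_k\Delta.\tag{19}$$

*The dual rule.* Take $a^\pm(w,v)=h(\pm v)$ and $a=h+\varepsilon\Delta$. In (I) and (II), the inequality $h(-v)\le\Delta-h(v)$ and (18) show that the left side of (13) is at most $\sum\tau h+\varepsilon_k\Delta$. In (III), by (11) and symmetry, it equals

$$\sum_w\tau(w)\langle w,y_0\rangle+\sum sh_0=\sum\tau h+\sum(s-\tau)h_0,$$

and (19) gives the same bound. So Proposition 3.4 provides a reproducing system. With the multipliers of Proposition 2.1, define

$$\Lambda(w):=\frac1{D(w)}\sum_i\big(\rho_i^+(w)\,u^*_{v_i}+\rho_i^-(w)\,u^*_{-v_i}\big).$$

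By (10), the same nonnegative coefficients combine the points $v_i$ and $-v_i$ to $w$. Sublinearity of $\Phi$ and (14) yield

$$\Phi(w,\Lambda(w))\le\frac1{D(w)}\sum_i\big(\rho_i^+(w)h(v_i)+\rho_i^-(w)h(-v_i)\big)<h(w)+\varepsilon\Delta.$$

*The primal rule in (i) and (ii).* Take $a^+(w,v)=h(w)-\langle w,y_v\rangle$, $a^-=0$ and $a=\varepsilon\Delta$. Note that $0\le a^+\le\Delta$. By symmetry and (11),

$$\sum_{w,v}(\pi^+-\pi^-)(w,v)\langle w,y_v\rangle=\sum_v\tau(v)\langle v,y_v\rangle=\sum\tau h.$$

Together with (18) this gives $\sum\pi^+a^+=\sum\pi^-a^+\le\varepsilon_k\Delta$, so Proposition 3.4 applies. The resulting system has $\sum_i\rho_i^+\ge D>0$ by (10). By (14), the convex combination

$$y(w):=\frac{\sum_i\rho_i^+(w)\,y_{v_i}}{\sum_i\rho_i^+(w)}$$

satisfies $h(w)-\langle w,y(w)\rangle<\varepsilon\Delta$ on $S$. Since $S$ is compact, this remains true if each $y_{v_i}$ is replaced by a sufficiently close $y_i'$ with $(x_i,y_i')\in\mathcal F$ for some $x_i$. The same convex combination of the pairs $(x_i,y_i')$ is the required rule.

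*The primal rule in (iii).* The points $y_v^\pm:=y_0\pm(y_v-y_0)$ belong to $P$. Take $a=0$ and

$$a^\pm(w,v)=h(w)-\langle w,y_v^\pm\rangle-\theta\varepsilon\Delta=h_0(w)\mp\langle w,y_v-y_0\rangle-\theta\varepsilon\Delta.$$

By symmetry and (11), the left side of (13) equals $\sum(s-\tau)h_0-\theta M\varepsilon\Delta$. This is negative by (19). The system given by Proposition 3.4 has $\sum_i(\rho_i^++\rho_i^-)\ge D>0$, by (10) with $\ell=\langle w,\cdot\rangle$. Form the convex combination of the points $y_{v_i}^\pm$ with coefficients proportional to $\rho_i^\pm(w)$. By (14), its error is less than $\theta\varepsilon\Delta$ for every $w$. We pass to points of $\mathcal F$ as before. $\square$

The constants cannot be lowered, even for linear problems.

**Proposition 4.2** *Let $\theta=\theta_k(p)$. In Example 2.2(a), every rational primal rule on $\mathbb S$ of degree $2k$ has a gap of at least $r-\theta$. In Example 2.2(b), every rational dual rule on $\mathbb S$ of degree $2k$ has a gap of at least $1/\theta-1/r$.*

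**Proof.** Let $R$ be a polynomial of degree at most $2k$ that is nonnegative on $\mathbb S$, and let $\eta\in\mathbb S$. For the uniform measure on $\mathbb S$ we have

$$\int R(w)\langle w,\eta\rangle\,dw\le\theta\int R(w)\,dw.\tag{20}$$

Indeed, after averaging over the orthogonal maps that fix $\eta$, we may assume that $R$ is a polynomial of degree at most $2k$ in $t=\langle w,\eta\rangle$, nonnegative on $[-1,1]$. The density of $t$ is proportional to $(1-t^2)^{(p-3)/2}$. Gauss quadrature at the zeros of $G_{k+1}$ is exact in degree $2k+1$, has positive weights, and has no node larger than $\theta$. This proves (20).

In (a), write $x_i=R_i/D$. Then $R_i\ge0$ and $\sum_iR_i=D$ on $\mathbb S$. By (20), $\int D(w)\langle w,y(w)\rangle\,dw\le\theta\int D$. Hence $\langle w,y(w)\rangle\le\theta$ for some $w$, whereas $h(w)\ge r$.

In (b), write $-\Lambda_i=R_i/D$ and assume that the gap is finite. By (2), $R_i\ge0$ and $D(w)=\sum_iR_i(w)\langle w,\eta_i\rangle$ on $\mathbb S$. By (20), $\int D\le\theta\int\sum_iR_i$. Hence $\Phi(w,\Lambda(w))\ge1/\theta$ for some $w$, whereas $h(w)\le1/r$. $\square$

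For a problem with $0<\operatorname{diam}P<\infty$, take the infimum of the gaps of all rational primal rules on $\mathbb S$ of degree $N$, and divide it by $\operatorname{diam}P$. Let $\operatorname{pgap}_N(p)$ be the supremum of this ratio over all such problems, with arbitrary $n$ and $m$. Define $\operatorname{dgap}_N(p)$ in the same way for dual rules. The superscript "sym" restricts the supremum to centrally symmetric $P$.

**Corollary 4.3** *For $p\ge2$ and $k\ge1$,*

$$\operatorname{pgap}^{\rm sym}_{2k}(p)=\frac{1-\theta_k(p)}2,\qquad\operatorname{dgap}^{\rm sym}_{2k}(p)=\frac{1-\theta_k(p)}{2\theta_k(p)},$$

$$\operatorname{dgap}_{2k+2}(p)\le\varepsilon_k(p)\le\operatorname{dgap}_{2k}(p).$$

*If $\xi_p$ is the first positive zero of the Bessel function $J_{(p-3)/2}$, then*

$$\lim_{N\to\infty}N^2\operatorname{pgap}_N(p)=\lim_{N\to\infty}N^2\operatorname{dgap}_N(p)=\xi_p^2.$$

*For every $\varepsilon>0$, every problem with $0<\operatorname{diam}P<\infty$ has rational primal and dual rules on $\mathbb S$ of degree at most $p/\sqrt\varepsilon+4$ with gaps at most $\varepsilon\operatorname{diam}P$.*

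**Proof.** The first two displays follow from Theorem 4.1 and from Proposition 4.2 with $r\to1$. The same results give $\operatorname{pgap}_{2k+2}(p)\le\varepsilon_k(p)$ and $\operatorname{pgap}_{2k}(p)\ge\theta_k(p)\varepsilon_k(p)$. By [21, Theorem 8.1.2], $k\arccos\theta_k(p)\to\xi_p$, so that $4k^2\varepsilon_k(p)\to\xi_p^2$. Both worst-case gaps are nonincreasing in $N$, and the limits follow. For the last assertion, take $k=\lceil p/(2\sqrt\varepsilon)\rceil$ in Theorem 4.1(ii). Lemma 3.1 gives $\varepsilon_k(p)<p^2/(4k^2)\le\varepsilon$. $\square$

We turn to unbounded values. Let $K=0^+P$. Then $\operatorname{ri}\operatorname{dom}h=\operatorname{ri}K^\circ$, see [16, (4)]. On this set $h$ is continuous, and each weight $v$ in it has a maximizer $y_v\in P$ [19, Theorem 23.4 and Corollary 23.5.3]. The weights $-v$ used above may no longer have multipliers. We replace them by small extrapolations.

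**Theorem 4.4** *Consider a problem with value $P$ and $K=0^+P$. Let $S$ be a compact convex set of dimension $d\ge1$, let $k\geq1$ and $\varepsilon>2\varepsilon_k(d+1)$, and suppose that*

$$S_\varepsilon:=S+\varepsilon(S-S)\subseteq\operatorname{ri}K^\circ.$$

*Let $\Delta>0$ satisfy $h(w)-\langle w,y_v\rangle\le\Delta$ for all $w\in S$ and $v\in S_\varepsilon$. Then there are a rational primal rule on $S$ of degree $2k$ and a rational dual rule on $S$ of degree $4k$, both with gaps at most $\varepsilon\Delta$.*

**Proof.** Identify $\operatorname{aff}S$ with $\mathbb R^d$ and use setting (I). The construction of the primal rule in Theorem 4.1(i) used only the continuity of $h$ and the bounds $0\le h(w)-\langle w,y_v\rangle\le\Delta$. It applies without change.

For the dual rule take $a^+(w,v)=h(v)$, $a^-(w,v)=2\Delta-h(v)$ and $a=h+\varepsilon\Delta$. Condition (13) follows from (18). Write $s^\pm:=\sum_i\rho_i^\pm$ for the resulting system. Then $s^+-s^-=D$ and

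$$\sum_i(\rho_i^+-\rho_i^-)h(v_i)+2\Delta s^-<D\,(h(w)+\varepsilon\Delta).\tag{21}$$

Since $0\le h(v_i)-\langle v_i,y_w\rangle\le\Delta$, equation (10) shows that the sum in (21) is at least $Dh(w)-\Delta s^-$. Consequently $s^-<\varepsilon D$, and the functions

$$\lambda_i:=\frac{\rho_i^+(\varepsilon D-s^-)}{\varepsilon Ds^+},\qquad\lambda_{il}:=\frac{\rho_i^+\rho_l^-}{\varepsilon Ds^+}$$

are nonnegative on $S$. We have $\sum_{i,l}\lambda_{il}=s^-/(\varepsilon D)$ and, for arbitrary numbers or vectors $t_i$,

$$\sum_i\lambda_it_i+\sum_{i,l}\lambda_{il}\big((1+\varepsilon)t_i-\varepsilon t_l\big)=\frac1D\sum_i(\rho_i^+-\rho_i^-)t_i.\tag{22}$$

Put $v_{il}:=(1+\varepsilon)v_i-\varepsilon v_l\in S_\varepsilon$. Evaluating at the maximizer of this weight gives

$$h(v_{il})\le(1+\varepsilon)h(v_i)-\varepsilon h(v_l)+\varepsilon\Delta.$$

Define $\Lambda:=\sum_i\lambda_iu^*_{v_i}+\sum_{i,l}\lambda_{il}u^*_{v_{il}}$, a rational rule of degree $4k$. By (22) with $t_i=v_i$ and by (10), the same coefficients combine the $v_i$ and $v_{il}$ to $w$. Sublinearity, (22) with $t_i=h(v_i)$, and (21) now give

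$$\Phi(w,\Lambda(w))\le\frac1D\Big(\sum_i(\rho_i^+-\rho_i^-)h(v_i)+\Delta s^-\Big)<h(w)+\varepsilon\Delta.\qquad\square$$

For $\varepsilon\le1$, Lemma 3.1 shows that the degrees in Theorem 4.4 can be taken to be $O(d/\sqrt\varepsilon)$, with an absolute constant.

## 5 Special cases

We first consider vector optimization. Let $C\subseteq Y$ be a closed convex cone, let $X_0\subseteq X$ be convex, and let $f_0:X_0\to Y$ be $C$-convex with $0<\Delta:=\operatorname{diam}f_0(X_0)<\infty$. To minimize $f_0$ subject to $Ax\ge b$, put

$$f(x):=(f_0(x)+C)\cap\operatorname{cl}\operatorname{conv}f_0(X_0)\quad(x\in X_0),\qquad g(u):=\{0\}\quad(u\ge b),$$

with empty values elsewhere, and assume (1). The value is bounded, and for $w\in C^\circ$ the support function of $f(x)$ equals $\langle w,f_0(x)\rangle$. Theorem 4.1(ii) and Lemma 3.1 give rational maps $x(w)\in X_0$ and $\Lambda(w)\ge0$ of degree at most $p/\sqrt\varepsilon+4$ such that $Ax(w)\ge b$ and

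$$\sup_{x\in X_0}\big(\langle w,f_0(x)\rangle+\langle\Lambda(w),Ax-b\rangle\big)\le\langle w,f_0(x(w))\rangle+2\varepsilon\Delta\qquad(w\in C^\circ\cap\mathbb S).$$

Thus one formula solves all weighted problems up to $2\varepsilon\Delta$, and a second formula certifies this. No margin from the boundary of $C^\circ$ is needed here.

Next, let $Y$ be a $p$-dimensional subspace of a finite-dimensional normed space $U$. Take $X=Y$, $f(x)=\{x\}$ and the inclusion $A$, and let $g$ be $\{0\}$ on the unit ball of $U$ and empty elsewhere. Then $\Phi(w,-u^*)=\|u^*\|$ if $u^*$ extends $w$, and it is $+\infty$ otherwise. Apply Theorem 4.1(i) and Lemma 3.1 on the unit sphere of $Y^*$, with $\Delta=2$. We obtain extensions of all norm-one functionals $w$ that depend rationally on $w$, with degree $2k$, and have norm at most

$$\sqrt{1+\frac{(p+1)^2}{k(k+p+1)}}.$$

For $k=1$ this has the size of the Kadec–Snobar bound $\sqrt p$ for linear extension [12]. For $k\ge p$ it is $1+O(p^2/k^2)$.

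**Remark 5.1** Polynomial dual rules do not reach the order $1/N^2$. Take $X=\mathbb R$, $Y=\mathbb R^2$, $f(x)=\{(x,0)\}$ and the constraints $\pm x\le1$. As in (2), a dual rule $-\rho$ with a finite gap has the error $\rho_1(w)+\rho_2(w)-|w_1|$. If $\rho$ is a polynomial of degree $N$, averaging over $w_2\mapsto-w_2$ turns $\rho_1+\rho_2$ into a polynomial of degree at most $N$ in $w_1\in[-1,1]$. By Bernstein's theorem [3], its uniform distance from $|w_1|$ is at least $c/N$, with an absolute constant $c>0$.

**Remark 5.2** No other class of dual rules needs essentially fewer independent multipliers. Let $0<\varepsilon\le1$, and take Example 2.2(b) with $1/r\le1+\varepsilon$. Let $-\rho$ be any dual rule on $\mathbb S$ with gap at most $\varepsilon\operatorname{diam}P$. By (2),

$$1\le\sum_i\rho_i(w)\le1+5\varepsilon,\qquad\sum_i\rho_i(w)\,|w-\eta_i|^2=2\Big(\sum_i\rho_i(w)-1\Big)\le10\varepsilon.$$

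So the indices with $|w-\eta_i|\ge5\sqrt\varepsilon$ carry mass at most $2/5$, and the others carry mass at least $3/5$.

Choose a maximal $10\sqrt\varepsilon$-separated set $\{w_l\}\subseteq\mathbb S$. A comparison of areas shows that it has at least $(100\varepsilon)^{-(p-1)/2}$ points. The matrix whose entry $(l,l')$ is the mass of $\rho(w_l)$ at distance less than $5\sqrt\varepsilon$ from $w_{l'}$ is strictly diagonally dominant. Hence the vectors $\rho(w_l)$ are linearly independent.

On the other hand, the values of the dual rule of degree $N\le p/\sqrt\varepsilon+4$ from Corollary 4.3 span a space of dimension at most $2\binom{N+p-1}{p-1}\le(c'/\varepsilon)^{(p-1)/2}$, with an absolute constant $c'$.

**Remark 5.3** The polynomials $\rho_i^\pm$ and $D$ depend on the problem only through its value $P$. They are obtained by separation, and we do not claim an efficient algorithm for finding them. For sets without central symmetry, Corollary 4.3 determines the worst-case dual gap only up to a shift of two in the degree. Its exact value remains open.

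## References

[1] G. Aubrun, A. Müller-Hermes, M. Plávala (2022). Monogamy of entanglement between cones. arXiv:2206.11805.

[2] A. Barvinok (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, **2014**(16), 4341–4356.

[3] S. Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Math.*, **37**, 1–57.

[4] K. Driver, K. Jordaan (2012). Bounds for extreme zeros of some classical orthogonal polynomials. *J. Approx. Theory*, **164**, 1200–1204.

[5] R.M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, **10**, 227–236.

[6] K. Fang, H. Fawzi (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, **190**, 331–360.

[7] F. García-Castaño, M.Á. Melguizo-Padial (2026). Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186.

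[8] B.L. Gorissen, D. den Hertog (2012). Approximating the Pareto set of multiobjective linear programs via robust optimization. *Oper. Res. Lett.*, **40**, 319–324.

[9] A.H. Hamel (2011). A Fenchel–Rockafellar duality theorem for set-valued optimization. *Optimization*, **60**, 1023–1043.

[10] A.H. Hamel, A. Löhne (2014). Lagrange duality in set optimization. *J. Optim. Theory Appl.*, **161**, 368–397.

[11] F. Heyde, A. Löhne (2011). Solution concepts in vector optimization: a fresh look at an old story. *Optimization*, **60**, 1421–1440.

[12] M.I. Kadec, M.G. Snobar (1971). Certain functionals on the Minkowski compactum. *Mat. Zametki*, **10**, 453–457.

[13] A. Khatamov (1995). Polynomial and rational approximation of functions of several variables with convex derivatives in the $L_p$-metric $(0<p\le\infty)$. *Russian Acad. Sci. Izv. Math.*, **44**(1), 165–179.

[14] E. de Klerk, M. Laurent (2022). Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere. *Math. Program.*, **193**, 665–685.

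[15] R. Latała, P. Nayar (2019). Hadamard products and moments of random vectors. arXiv:1907.09812.

[16] A. Löhne (2005). Optimization with set relations: conjugate duality. *Optimization*, **54**(3), 265–282.

[17] V. Magron, D. Henrion, J.-B. Lasserre (2014). Approximating Pareto curves using semidefinite relaxations. *Oper. Res. Lett.*, **42**, 432–437.

[18] V.A. Popov (1977). Uniform rational approximation of the class $V_r$ and its applications. *Acta Math. Acad. Sci. Hungar.*, **29**, 119–129.

[19] R.T. Rockafellar (1970). *Convex Analysis.* Princeton University Press, Princeton.

[20] R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed., Cambridge University Press, Cambridge.

[21] G. Szegő (1975). *Orthogonal Polynomials.* 4th ed., American Mathematical Society, Providence.

[22] J.A. Zeiss, G. Koßmann, R. Schwonnek, M. Plávala (2026). Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184.
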